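\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{A short proof of asymptotic normality for the uniformity test of random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random geometric graph joins latent points that lie close together. To decide from the graph alone whether these points are uniform, Yuan (2025) introduced a test based on short paths and 6-cycles. Its null distribution was shown to be asymptotically standard normal by means of a limit theorem for degenerate U-statistics whose kernel varies with the sample size. We give a short and elementary proof under the same assumptions. Under uniformity, the edges of any forest are independent, and this gives a one-paragraph bound on all joint cumulants of connected subgraph counts. That single bound yields the normal limit, controls the remainder, and proves that the variance estimator is consistent. The only limit theorem used, apart from Slutsky's, is the method of moments. The argument also allows the dimension to grow with the number of nodes.
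\end{abstract}

\section{Introduction}

In many networks, two objects are linked because they are near each other in a space that cannot be observed. The Random Geometric Graph (RGG) is the basic model of this mechanism \cite{P03,DC23}. Its nodes receive independent positions from a distribution $F$, and pairs at small distance become edges. Much of the theory takes $F$ to be uniform, although a nonuniform $F$ can describe data better \cite{PBGKL23}. Tests of uniformity based on RGGs were studied in \cite{ENS20} for observed positions. Yuan \cite{Y25} proposed a test that needs only the adjacency matrix.

The main theorem of \cite{Y25} says that the test statistic is asymptotically standard normal when $F$ is uniform. To our knowledge, the proof given there is the only one available. As described in \cite[Section 3]{Y25}, it separates a degenerate U-statistic from a remainder and then applies the central limit theorem of Fan and Li \cite{FL96} for kernels depending on $n$. Related limit theorems for U-statistics appear in \cite{H84,JJ86,DP19}. In particular, \cite{DP19} treats subgraph counts for uniform points in the dense regime through Hoeffding decompositions and contraction operators.

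In this paper, we prove the theorem by working directly with the subgraph counts. No kernel is projected, and no result on U-statistics or martingales is used. There are two observations. First, a joint cumulant of connected subgraphs vanishes when they are glued together without creating a cycle or a repeated edge, and in every other case a spanning tree bounds it well enough. Second, the linear part of the statistic is a second difference of path counts. This difference removes every contribution to the limiting variance except that of the 6-cycle.

The tools are classical. Cumulants have long been used for subgraph counts; see \cite{J88} and \cite[Section 6.1]{JLR00}. The closest work in method is \cite{LP24,ST23}, on RGGs with Poisson input, and \cite{LP25}, on models with a fixed number of nodes. Our expansion over connected tuples is the one used in those papers. The normal approximation for U-statistics in \cite{LP25} assumes a nondegenerate first projection, which fails here. Independence along forests is a well-known property of homogeneous geometric graphs (see, for example, \cite{BB24}), and the resulting degeneracy is analogous to that of regular graphons \cite{BCJ23}. Our contribution is to combine these ideas into a short proof of Yuan's theorem.

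Section 2 recalls the model and the hypotheses. Section 3 states the cumulant bound and the theorem. Section 4 contains the proofs, which use no result of \cite{Y25}.

\vskip 5mm

\noindent
{\bf Notation:} Limits are taken as $n\to\infty$. The symbols $O,o,\omega,O_P,o_P$ have their usual meanings, and $\Rightarrow$ is convergence in distribution. We write $[n]=\{1,\dots,n\}$ and $(n)_t=n(n-1)\cdots(n-t+1)$. A sum $\sum_{i_1\neq\dots\neq i_t}$ runs over ordered tuples of pairwise distinct elements of $[n]$. The joint cumulant of $Y_1,\dots,Y_q$ is $\kappa(Y_1,\dots,Y_q)$, and $\kappa_q(Y)=\kappa(Y,\dots,Y)$.

\section{Model and hypotheses}

We use the model of \cite{Y25}. Regard $[0,1]^m$ as the torus $\mathbb{R}^m/\mathbb{Z}^m$, with the distance
\[
d(x,y)=\max_{1\leq k\leq m}\min\{|x_k-y_k|,\,1-|x_k-y_k|\}.
\]

\begin{Definition}
Fix a positive integer $m$, a radius $r_n\in(0,0.5)$ and a distribution $F$ on $[0,1]^m$. Draw $X_1,\dots,X_n$ independently from $F$. We write $A\sim\mathcal{G}_{n,m}(r_n,F)$ for the adjacency matrix with $A_{ii}=0$ and $A_{ij}=I[d(X_i,X_j)\leq r_n]$ for $i\neq j$.
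\end{Definition}

Only $A$ is observed, and the hypotheses are
\[
H_0: F=U([0,1]^m),\hskip 2cm H_1: F\neq U([0,1]^m),
\]
where $U([0,1]^m)$ is the uniform distribution. Every ball of radius $r_n$ has volume
\[
p=(2r_n)^m,
\]
so $p$ is the edge probability under $H_0$.

\section{The uniformity test}

The test is built from subgraph counts. For a graph $Q$ with nodes in $[n]$, let $A_Q$ be the product of $A_{ij}$ over the edges $\{i,j\}$ of $Q$. A \emph{copy} of a fixed graph $G$ is an injective labeling of its nodes by elements of $[n]$. Different labelings count as different copies. Let $S(G)$ be the sum of $A_Q$ over all copies $Q$ of $G$. For the $k$-path and the 6-cycle, these sums are
\[
S_k=\sum_{i_0\neq\dots\neq i_k}A_{i_0i_1}\cdots A_{i_{k-1}i_k},
\hskip 1cm
C_n=\sum_{i_1\neq\dots\neq i_6}A_{i_1i_2}\cdots A_{i_5i_6}A_{i_6i_1}.
\]
The quantities defined in \cite{Y25} are
\[
T_n=S_1S_3-S_2^2,\hskip 1cm \bar{A}_n=\frac{S_1}{n(n-1)},\hskip 1cm \hat{\sigma}_{n2}^2=\frac{4C_n}{n^6}.
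\]

The following proposition supplies the one estimate that we need.

\begin{Proposition}\label{prop}
Let $q\geq2$, and let $G_1,\dots,G_q$ be fixed connected graphs, each with at least one edge, having $e$ edges in total. Let $K_v$ be the sum of $\kappa(A_{Q_1},\dots,A_{Q_q})$ over all tuples in which $Q_i$ is a copy of $G_i$ and $Q_1\cup\dots\cup Q_q$ has exactly $v$ nodes. Under $H_0$,
\begin{equation}\label{kv}
K_v=0\ \text{ for } v>e,\hskip 1cm K_v=O(n^vp^{v-1})\ \text{ for } v\leq e.
\end{equation}
Consequently, if $np\geq1$, then
\begin{equation}\label{bound}
\kappa\big(S(G_1),\dots,S(G_q)\big)=\sum_{v\leq e}K_v=O\big((np)^e/p\big).
\end{equation}
The implied constants depend only on $G_1,\dots,G_q$.
\end{Proposition}

From it we derive the main theorem of \cite{Y25}.

\begin{Theorem}[{\cite[Theorem 3.2]{Y25}}]\label{main}
Let $A\sim\mathcal{G}_{n,m}(r_n,F)$ with $r_n=o(1)$ and $nr_n^m=\omega(1)$. If $H_0$ holds, then
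\[
\frac{\sqrt{2}\,T_n}{n^5\bar{A}_n\hat{\sigma}_{n2}}\Rightarrow N(0,1).
\]
\end{Theorem}

The denominator vanishes with probability tending to zero, and the ratio may be defined arbitrarily on that event. By the theorem, rejecting $H_0$ when the absolute value of the ratio exceeds the upper $\alpha/2$ normal quantile gives a test of asymptotic level $\alpha$. The test is unchanged, so we refer to \cite{Y25} for its power and its performance on data.

\subsection{An example}

The geometry enters the limiting variance through the positive constants
\begin{equation}\label{gamma}
\gamma_\ell=\mathbb{P}\big(|U_1+\dots+U_{\ell-1}|\leq1\big)^m,\hskip 1cm \ell\geq2,
\end{equation}
where the $U_i$ are independent and uniform on $[-1,1]$. For example, $\gamma_2=1$. A sum of five independent uniform variables on $[0,1]$ is below $2$ with probability $(2^5-5)/5!=9/40$, and it is above $3$ with the same probability. Hence $\gamma_6=(11/20)^m$. The proof below therefore also gives the explicit limit
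\[
\frac{T_n}{n^5p^{7/2}}\Rightarrow N\big(0,\,2(11/20)^m\big).
\]

\section{Proofs}

Throughout this section, $H_0$ holds. The joint cumulant of bounded random variables is
\begin{equation}\label{cum}
\kappa(Y_1,\dots,Y_q)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\E\Big[\prod_{i\in B}Y_i\Big],
\end{equation}
where $\pi$ runs over the partitions of $[q]$. We use three textbook facts \cite[Section 6.1]{JLR00}.
\begin{enumerate}
\item[(C1)] Cumulants are multilinear. The first is the mean and the second is the covariance. For $q\geq2$, they do not change when constants are added to the variables.
\item[(C2)] A joint cumulant is zero if its arguments split into two nonempty families that are independent of each other.
\item[(C3)] If $\E[W_n]\to0$, $\Var(W_n)\to\sigma^2>0$ and $\kappa_q(W_n)\to0$ for each $q\geq3$, then $W_n\Rightarrow N(0,\sigma^2)$. This is the method of moments, since moments are polynomials in cumulants.
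\end{enumerate}

All balls of radius $r_n$ have volume $p$, so $A_{ij}$ is Bernoulli$(p)$ and independent of $(X_l)_{l\neq i}$. Thus, if $i$ is a leaf of a graph, the indicator of its edge is independent of the indicators of all the other edges. Removing leaves one at a time gives
\begin{equation}\label{forest}
\text{the edge indicators of any forest are independent Bernoulli$(p)$ variables.}
\end{equation}

\subsection{Proof of Proposition \ref{prop}}

Fix copies $Q_1,\dots,Q_q$ whose union $Q$ has $v$ nodes. If $Q$ is disconnected, then each $Q_i$ lies in one component, and $\kappa(A_{Q_1},\dots,A_{Q_q})=0$ by (C2). So let $Q$ be connected, and let $\tau$ be a spanning tree of $Q$. It has $v-1$ edges.

If $v>e$, then $\tau$ has at least as many edges as all the $Q_i$ together. Hence $Q=\tau$, and no two of the $Q_i$ share an edge. By (\ref{forest}) the $A_{Q_i}$ are independent, so the cumulant is again zero. This proves the first part of (\ref{kv}).

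For any $v$, assign each edge of $\tau$ to one of the $Q_i$ containing it, and let $\tau_i$ consist of the edges assigned to $Q_i$. Then $0\leq A_{Q_i}\leq A_{\tau_i}$, where an empty product is $1$. The $A_{\tau_i}$ are independent by (\ref{forest}). Therefore, for every partition $\pi$,
\[
0\leq\prod_{B\in\pi}\E\Big[\prod_{i\in B}A_{Q_i}\Big]\leq\prod_{i=1}^q\E[A_{\tau_i}]=p^{v-1}.
\]
By (\ref{cum}), the cumulant is $O(p^{v-1})$. There are $O(n^v)$ tuples covering $v$ nodes, which proves the second part of (\ref{kv}). Multilinearity now gives (\ref{bound}). \qed

\subsection{Proof of Theorem \ref{main}}

The assumptions give $p\to0$ and $np\to\infty$. We take $n$ so large that $r_n<1/6$ and $np\geq1$. For $k=1,2,3$, define $Z_k$ by
\begin{equation}\label{zk}
S_k=(np)^k\Big(n+\frac{Z_k}{\sqrt{p}}\Big),
\end{equation}
and put $W_n=Z_1-2Z_2+Z_3$. Substituting (\ref{zk}) into $T_n=S_1S_3-S_2^2$ gives the exact identity
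\begin{equation}\label{identity}
\frac{T_n}{n^5p^{7/2}}=W_n+\frac{Z_1Z_3-Z_2^2}{n\sqrt{p}}.
\end{equation}
By (\ref{forest}), $\E[S_k]=(n)_{k+1}p^k$. Together with (\ref{bound}) and (C1), this yields
\begin{equation}\label{zcum}
\E[Z_k]=O(\sqrt{p}),\hskip 1cm \kappa(Z_{k_1},\dots,Z_{k_q})=O(p^{q/2-1})\quad(q\geq2).
\end{equation}
Indeed, passing from the $S_{k_i}$ to the $Z_{k_i}$ multiplies the cumulant by $p^{q/2}(np)^{-e}$, where $e=k_1+\dots+k_q$. So the mean of $W_n$ and all its cumulants of order at least three tend to zero. The next lemma finds its variance.

\begin{Lemma}\label{variance}
For $2\leq\ell\leq6$,
\begin{equation}\label{cycle}
\E[A_{12}A_{23}\cdots A_{\ell-1,\ell}A_{\ell1}]=\gamma_\ell\,p^{\ell-1}.
\end{equation}
Moreover, $\Var(W_n)=2\gamma_6+O\big(p+(np)^{-1}\big)$.
\end{Lemma}

\begin{proof}
The event $A_{12}\cdots A_{\ell-1,\ell}=1$ has probability $p^{\ell-1}$. Given this event, the increments $X_{i+1}-X_i$, $i<\ell$, represented in $[-\frac12,\frac12)^m$, are independent and uniform on $[-r_n,r_n]^m$. Each coordinate of their sum has absolute value at most $5r_n<1-r_n$. Hence $A_{\ell1}=1$ exactly when the sum lies in $[-r_n,r_n]^m$, which has conditional probability $\gamma_\ell$ by (\ref{gamma}). This proves (\ref{cycle}).

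Now apply (\ref{kv}) to a $j$-path and a $k$-path, with $j,k\leq3$ and $e=j+k$. It gives
\[
\Cov(Z_j,Z_k)=p\,(np)^{-e}K_e+O\big((np)^{-1}\big).
\]
The two paths have $e+2$ nodes between them, so $K_e$ is the sum over pairs of copies $Q_1,Q_2$ that share exactly two nodes. Suppose that the shared nodes are $a$ steps apart on $Q_1$ and $b$ steps apart on $Q_2$. There are
\[
2(j+1-a)(k+1-b)\,(n)_e
\]
such pairs: choose the two positions on each path, match them in one of two ways, and label the $e$ nodes. The two segments between the shared nodes form a cycle of length $a+b$. When $a=b=1$, this is one edge taken twice, which is the case $\ell=2$ of (\ref{cycle}). The other $e-a-b$ edges can be removed leaf by leaf, and each contributes a factor $p$. Thus
\[
\Cov(A_{Q_1},A_{Q_2})=p^{e-a-b}\,\gamma_{a+b}\,p^{a+b-1}-p^e=p^{e-1}(\gamma_{a+b}-p),
\]
and so
\[
\Cov(Z_j,Z_k)=2\sum_{a=1}^j\sum_{b=1}^k(j+1-a)(k+1-b)\gamma_{a+b}+O\big(p+(np)^{-1}\big).
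\]
Sum over $j$ and $k$ with the weights $(w_1,w_2,w_3)=(1,-2,1)$ to obtain
\[
\Var(W_n)=2\sum_{a,b=1}^3\beta_a\beta_b\gamma_{a+b}+O\big(p+(np)^{-1}\big),
\hskip 1cm \beta_a=\sum_{k=a}^3w_k(k+1-a).
\]
Here $\beta_1=1-4+3=0$, $\beta_2=-2+2=0$ and $\beta_3=1$. Only $2\gamma_6$ remains.
\end{proof}

By (\ref{zcum}), Lemma \ref{variance} and (C3), $W_n\Rightarrow N(0,2\gamma_6)$. Also, (\ref{zcum}) with $q=2$ shows that $Z_k=O_P(1)$. Since $n\sqrt{p}\geq np\to\infty$, the last term in (\ref{identity}) is $o_P(1)$.

It remains to treat the denominator. By (\ref{zk}),
\[
\frac{\bar{A}_n}{p}=\frac{n}{n-1}\Big(1+\frac{Z_1}{n\sqrt{p}}\Big)=1+o_P(1).
\]
By (\ref{cycle}), $\E[C_n]=(n)_6\gamma_6p^5$, and (\ref{bound}) with two 6-cycles gives $\Var(C_n)=O(n^{12}p^{11})$. Hence $\Var(C_n)/\E[C_n]^2=O(p/\gamma_6^2)\to0$, and Chebyshev's inequality gives $\hat{\sigma}_{n2}^2=4\gamma_6p^5(1+o_P(1))$. By Slutsky's theorem,
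\[
\frac{\sqrt{2}\,T_n}{n^5\bar{A}_n\hat{\sigma}_{n2}}
=\frac{T_n}{n^5p^{7/2}\sqrt{2\gamma_6}}\,\big(1+o_P(1)\big)\Rightarrow N(0,1).
\]
This proves Theorem \ref{main}. \qed

\begin{Remark}
The theorem remains true, under the same two assumptions, if $m$ depends on $n$. None of the constants implied in (\ref{bound}), (\ref{zcum}) and Lemma \ref{variance} depends on $m$. Since $\gamma_6=(11/20)^m\geq2^{-m}$, we have
\[
\varepsilon_n:=\frac{p}{\gamma_6^3}+\frac{1}{np\gamma_6}\leq(16r_n)^m+\frac{1}{nr_n^m}\to0.
\]
The variable $W_n/\sqrt{2\gamma_6}$ has mean $O(\varepsilon_n^{1/2})$ and variance $1+O(\varepsilon_n)$. For $q\geq3$, its $q$th cumulant is $O(p^{q/2-1}\gamma_6^{-q/2})=O(\varepsilon_n^{q/2-1})$. The last term in (\ref{identity}), divided by $\sqrt{\gamma_6}$, is $O_P(\varepsilon_n)$, and $\Var(C_n)/\E[C_n]^2=O(\varepsilon_n)$. The proof then ends as before.
\end{Remark}

\end{document}
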